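# A Short Proof of a Corrected Generalization Bound for Multi-Kernel Learning with Mixed Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Truong's margin bound for learning a convex combination of $m$ kernels from $n$ samples produced by several Markov chains. That bound is false as printed, because its leading term ignores the mixing parameter $\tau_{\min}$, and we give a finite counterexample. We prove that the bound becomes true when its leading factor $8$ is replaced by $\sqrt{\tau_{\min}}$, and that its other terms can then be deleted. No factor of smaller order works. The corrected bound keeps the rate $O(\sqrt{\log m/n})$ and implies the printed one whenever $\tau_{\min}\le 64$. The proof rests on Hoeffding's lemma and a telescoping sum. It uses no coupling, symmetrization, contraction inequality or Rademacher complexity.

## 1 Introduction

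A kernel classifier is only as good as its kernel. In multiple kernel learning (MKL), the data are used to choose both a combination of $m$ base kernels and a classifier for that combination. The statistical question is how much this extra freedom costs.

For i.i.d. data and convex combinations, Cortes, Mohri and Rostamizadeh [4] showed that the cost is at most a factor $O(\sqrt{\log m})$, building on the margin bounds of Koltchinskii and Panchenko [11]. Hussain, Shawe-Taylor and Marchand [9] obtained the same order by another argument. Both proofs use symmetrization, which needs independence. For dependent data, one usually symmetrizes over nearly independent blocks [15] or regeneration blocks [2]. Under geometric mixing, the first method loses a factor $\sqrt{\log n}$, as in the recent bound of Habib and Shihab [7] for voting classifiers.

Truong [20] considered MKL with mixed datasets, whose samples come from finitely many Markov chains. The main result [20, Theorem 9] is derived from Marton couplings, a spectral estimate, a symmetrization identity for dependent processes, the contraction inequality and a Rademacher bound. The symmetrization identity is incorrect, and **the theorem cannot be proved as printed** (Proposition 6). We therefore prove a corrected statement (Theorem 4 and Corollary 5) for the same datasets and classifiers, uniformly over the margin. We write each classifier as a vote, expand a smoothed loss of the vote in a telescoping series, and apply a scalar Hoeffding bound to each term.

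The closest earlier arguments are the sampling of voters by Schapire, Freund, Bartlett and Lee [19], which goes back to Maurey, and the PAC-Bayesian margin bounds of [12, 13, 3]. They randomize the classifier at a single scale and incur a logarithm of $n$. Changes of measure at many scales appear in Audibert and Bousquet [1]. The step contributed here is to add the voters one at a time using leave-one-out differences, which are small enough to sum without a logarithm. The other ingredients are credited where they are used.

## 2 Preliminaries

### 2.1 Problem settings

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Z=\mathcal X\times\{\pm1\}$. Let $K_1,\dots,K_m$ be kernels with measurable feature maps $\Phi_i:\mathcal X\to\ell_2$, and suppose that $\kappa:=\sup_{i,x}\|\Phi_i(x)\|\in(0,\infty)$. The choice of $\ell_2$ serves only measurability. For nonseparable feature spaces, the proof applies to any countable family of classifiers after projecting onto the closed spans of their weight vectors.

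As in [9], whose setting [20] adopts, $\mathcal K$ is the convex hull of the base kernels. The class $\mathcal H_{\mathcal K}$ is the union over $K\in\mathcal K$ of the balls of radius $B$ in the corresponding reproducing kernel Hilbert spaces. Its members are

$$
f=\sum_{i=1}^m\sqrt{\eta_i}\,\langle w_i,\Phi_i(\cdot)\rangle,\qquad \eta_i\ge0,\quad\sum_i\eta_i=1,\quad\sum_i\|w_i\|^2\le B^2. \tag{1}
$$

Let $\mathcal P$ be a finite set of Markov transition kernels on $\mathcal Z$, with weights $\mu_P>0$ summing to one. For each $P\in\mathcal P$, let $(Z_{P,k})_{k\ge1}$ be a chain with transition kernel $P$, stationary law $\pi_P$ and arbitrary initial law. This covers labels emitted by a hidden Markov model.

The sample $Z_i=(X_i,Y_i)$, $1\le i\le n$, consists of the first $n_P$ terms of each chain $P$. We allow both allocation rules that occur in [20]: the source of each sample is drawn independently with law $(\mu_P)$, or the counts are fixed at $n_P=n\mu_P$. The chains need not be independent of each other.

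For a margin $\delta>0$, the quantity to be bounded is

$$
\mathcal E_\delta(f):=\sum_{P}\mu_P\,\pi_P\{(x,y):yf(x)\le0\}-\frac1n\sum_{i=1}^n\mathbf 1\{Y_if(X_i)<\delta\}.
$$

Since $|f|\le B\kappa$, we have $\mathcal E_\delta(f)\le0$ when $\delta>B\kappa$. Also $\mathcal E_\delta(0)=0$.

### 2.2 Mathematical backgrounds

Write $\operatorname{osc}(g)=\sup g-\inf g$. Following Paulin [16, Definition 1.4], let

$$
\tau_P(\varepsilon):=\min\Big\{t\ge1:\ \sup_{z,z'}d_{\rm TV}\big(P^t(z,\cdot),P^t(z',\cdot)\big)\le\varepsilon\Big\}.
$$

Thus $\operatorname{osc}(P^tg)\le\varepsilon\operatorname{osc}(g)$ when $t=\tau_P(\varepsilon)$. The mixing parameters of [20, Lemma 5] are

$$
\tau_{\min,P}:=\inf_{0\le\varepsilon<1}\tau_P(\varepsilon)\Big(\frac{2-\varepsilon}{1-\varepsilon}\Big)^2,\qquad
\tau_{\min}:=\Big(\sum_P\sqrt{\mu_P\tau_{\min,P}}\Big)^2 .
$$

We assume $\tau_{\min}<\infty$, since otherwise the bounds are vacuous. A single i.i.d. source has $\tau_{\min}=4$. In general, $\tau_{\min,P}$ is at most nine times the usual mixing time of $P$.

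Section 2.2 of [20] also writes the formula for $\tau_{\min,P}$ using the distance to stationarity. That variant does not measure mixing, as it is at most $9$ for every symmetric two-state chain. It is never larger than Paulin's, so our counterexample applies under either convention.

The only concentration result we import is Hoeffding's lemma [8]: a centered variable $U$ with values in an interval of length $c$ satisfies $\mathbb Ee^{\theta U}\le e^{\theta^2c^2/8}$. Applied conditionally, it gives

$$
\log\mathbb Ee^{\theta M}\le\frac{\theta^2}8\sum_ic_i^2 \tag{2}
$$

for a sum $M$ of martingale differences, the $i$th of which lies, given the past, in an interval of length $c_i$. In particular, (2) holds for $M=U-\mathbb EU$ if $U$ is a function of independent variables and changing the $i$th variable changes $U$ by at most $c_i$ [14].

### 2.3 Notations

Logarithms are natural, and $\pi$ without a subscript is the usual constant. For bounded measurable $g:\mathcal Z\to\mathbb R$, put

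$$
D(g):=\sum_P\mu_P\,\pi_Pg-\frac1n\sum_{i=1}^ng(Z_i),\qquad \sigma:=\sqrt{\frac{\tau_{\min}}n}.
$$

For $\alpha\in(0,1)$, let

$$
M_n:=\frac1\delta\bigg(\frac{2B\kappa}{\sqrt n}+8B\kappa\sqrt{\frac{\log(2(m+1)/\alpha)}{2n}}\bigg).
$$

In this notation, [20, Theorem 9] asserts that for $m>1$, with probability at least $1-\alpha$, all $f\in\mathcal H_{\mathcal K}$ and $\delta\in(0,1]$ satisfy

$$
\mathcal E_\delta(f)\le 8M_n+\bigg(\sqrt{\frac12\log\frac{2\pi^2}{3\alpha}}+\log\log\frac2\delta\bigg)\sigma+B_n. \tag{3}
$$

Here

$$
B_n:=\max_P\sqrt{\frac2{n\gamma_P}+\frac{64}{n^2\gamma_P^2}\Big\|\frac{d\nu}{d\pi_P}-1\Big\|_2},
$$

where $\gamma_P$ is the absolute spectral gap of $P$ and $\nu$ is the initial law.

## 3 Main Results

We begin with a Hoeffding bound for one fixed function. This is the only step that uses the structure of the dataset. It combines the martingale method for Markov chains [6] with the standard splitting of a dependent sum [8, 10].

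**Lemma 1.** *If $\operatorname{osc}(g)\le1$, then $\log\mathbb Ee^{\theta D(g)}\le\theta\sigma+\theta^2\sigma^2/8$ for all $\theta\ge0$.*

*Proof.* Say that $S$ has *scale* $b$ if $\log\mathbb Ee^{\theta S}\le\theta b+\theta^2b^2/8$ for all $\theta\ge0$. Scales add, whatever the dependence: if $S_i$ has scale $b_i>0$, then Hölder's inequality with exponents $b/b_i$ shows that $\sum_iS_i$ has scale $b=\sum_ib_i$. We must show that $nD(g)$ has scale $\sqrt{n\tau_{\min}}$.

We may assume $0\le g\le1$. The weights $a_{P,k}:=\min\{1,(n\mu_P-k+1)_+\}$ are nonincreasing in $k$ and sum to $n\mu_P$. Comparing them with $\mathbf 1\{k\le n_P\}$ gives

$$
nD(g)\le\Delta+\sum_P\sum_{k\ge1}a_{P,k}\big(\pi_Pg-g(Z_{P,k})\big),\qquad\Delta:=\sum_P(n\mu_P-n_P)_+ . \tag{4}
$$

For fixed counts, $\Delta=0$. For random counts, $\mathbb E\Delta\le b_0:=\sum_P\sqrt{n\mu_P}$, and changing one source changes $\Delta$ by at most one. Since $n\le b_0^2$, (2) shows that $\Delta$ has scale $b_0$.

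Fix $P$ and $\varepsilon=\varepsilon_P<1$ with $t=\tau_P(\varepsilon)<\infty$. Split the inner sum in (4) by the residue of $k$ modulo $t$, discarding classes of zero weight. In one class, the states $W_1,W_2,\dots$ form a chain with kernel $Q=P^t$. Call their weights $a_1\ge a_2\ge\cdots$, and let $A=\sum_ia_i$. The finite sums

$$
u_i:=\sum_{l\ge0}a_{i+l}\,Q^l(\pi_Pg-g)
$$

satisfy $\pi_Pu_i=0$, $\operatorname{osc}(u_i)\le a_i/(1-\varepsilon)$ and $u_i-Qu_{i+1}=a_i(\pi_Pg-g)$. Hence

$$
\sum_{i\ge1}a_i\big(\pi_Pg-g(W_i)\big)=u_1(W_1)+\sum_{i\ge2}\big(u_i(W_i)-Qu_i(W_{i-1})\big).
$$

The first term is at most $a_1/(1-\varepsilon)$, and the others are martingale differences. Since $\sum_ia_i^2\le A$, (2) shows that this sum has scale $\sqrt A/(1-\varepsilon)$.

By Cauchy–Schwarz, the values of $\sqrt A$ over the $t$ classes add up to at most $\sqrt{tn\mu_P}$. So $nD(g)$ has scale

$$
\sum_P\sqrt{n\mu_P}\,\Big(1+\frac{\sqrt{\tau_P(\varepsilon_P)}}{1-\varepsilon_P}\Big)\le\sum_P\sqrt{n\mu_P\,\tau_P(\varepsilon_P)}\;\frac{2-\varepsilon_P}{1-\varepsilon_P}.
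$$

Take the infimum over each $\varepsilon_P$. ∎

Next, we write every classifier as a weighted vote over one fixed family of bounded functions. The convex decomposition below is as in [9]. The Gaussian identity is familiar from Rietz's proof of Grothendieck's inequality [18].

**Lemma 2.** *There are a probability space $(\Omega,\rho)$ and jointly measurable functions $h_\omega:\mathcal Z\to[-1,1]$, $\omega\in\Omega$, with the following property. For every nonzero $f\in\mathcal H_{\mathcal K}$, there are $s\in(0,B]$ and a probability density $q$ with respect to $\rho$ such that*

$$
yf(x)=s\kappa\int h_\omega(x,y)\,q(\omega)\,d\rho(\omega)\quad\text{for all }(x,y),\qquad\int q^2\,d\rho\le\pi m.
$$

*Proof.* By (1) and Cauchy–Schwarz, $f=s\sum_ip_i\langle e_i,\Phi_i\rangle$, where $s=\sum_i\sqrt{\eta_i}\|w_i\|\in(0,B]$, $p$ is a probability vector and the $e_i$ are unit vectors.

Let $\rho$ be the law of $\omega=(i,G)$, where $i$ is uniform on $\{1,\dots,m\}$ and $G$ is an independent sequence of i.i.d. standard normal variables. For $v\in\ell_2$, the series $\langle G,v\rangle=\sum_lG_lv_l$ converges almost surely; set it to zero where it diverges. Define

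$$
h_\omega(x,y):=\frac{y\|\Phi_i(x)\|}\kappa\operatorname{sgn}\langle G,\Phi_i(x)\rangle,\qquad q(\omega):=\sqrt{2\pi}\,m\,p_i\,\langle G,e_i\rangle_+ .
$$

Then $\int q\,d\rho=1$ and $\int q^2d\rho=\pi m\sum_ip_i^2\le\pi m$. For unit vectors $e$ and $v$,

$$
\mathbb E\big[\langle G,e\rangle_+\operatorname{sgn}\langle G,v\rangle\big]=\tfrac12\,\mathbb E\big[\langle G,e\rangle\operatorname{sgn}\langle G,v\rangle\big]=\frac{\langle e,v\rangle}{\sqrt{2\pi}} .
$$

The first equality uses the symmetry $G\mapsto-G$. The second follows by splitting $e$ into components parallel and orthogonal to $v$. Taking $e=e_i$ and $v=\Phi_i(x)/\|\Phi_i(x)\|$ whenever $\Phi_i(x)\ne0$ gives the representation. ∎

The last lemma expands a smoothed loss of a vote into functions of finitely many voters. Its terms are, up to scaling, jackknife bias estimates [17]. The cancellation of the linear term is also used in antithetic multilevel Monte Carlo [5].

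**Lemma 3.** *For each integer $j\ge1$, there are a function $\varphi_j$ with*

$$
\mathbf 1\{u\le0\}\le\varphi_j(u)\le\mathbf 1\{u<\sqrt{8/j}\},
$$

*continuous functions $\psi_{j,k}:[-1,1]^k\to[-1,1]$ of oscillation at most one, and numbers $c_{j,k}>0$, for $k>j$, such that*

$$
\varphi_j(\mathbb EV_1)=\sum_{k>j}c_{j,k}\,\mathbb E\psi_{j,k}(V_1,\dots,V_k) \tag{5}
$$

*for every i.i.d. sequence $(V_l)$ in $[-1,1]$, and*

$$
\sum_{k>j}c_{j,k}\le\frac32,\qquad\sum_{k>j}c_{j,k}\sqrt k\le2\sqrt{j+1}. \tag{6}
$$

*Proof.* Put $r=\sqrt{8/j}$. Let $\varphi_j(u)$ equal $1$ for $u\le0$, $1-ju^2/4$ on $[0,r/2]$, $j(r-u)^2/4$ on $[r/2,r]$, and $0$ for $u\ge r$. Its derivative is $(j/2)$-Lipschitz.

For $v\in[-1,1]^k$, let $\bar v$ be the mean of the coordinates, and let $\bar v^{(l)}$ be their mean with $v_l$ omitted. Set $c_{j,j+1}=1$ and $\psi_{j,j+1}(v)=\varphi_j(\bar v)$. For $k\ge j+2$, set

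$$
c_{j,k}:=\frac j{2(k-1)^2},\qquad c_{j,k}\,\psi_{j,k}(v):=\varphi_j(\bar v)-\frac1k\sum_{l=1}^k\varphi_j(\bar v^{(l)}).
$$

The differences $\bar v^{(l)}-\bar v=(\bar v-v_l)/(k-1)$ sum to zero. The linear terms in Taylor's formula at $\bar v$ therefore cancel, leaving

$$
c_{j,k}\,|\psi_{j,k}(v)|\le\frac j{4(k-1)^2}\cdot\frac1k\sum_l(v_l-\bar v)^2\le\frac{c_{j,k}}2 .
$$

Thus $|\psi_{j,k}|\le1/2$ for $k\ge j+2$.

The sum in (5) up to $k=N$ telescopes to $\mathbb E\varphi_j\big((V_1+\dots+V_N)/N\big)$, which tends to $\varphi_j(\mathbb EV_1)$ by the law of large numbers. Finally, (6) follows from

$$
\frac j2\sum_{l>j}\frac1{l^2}\le\frac12,\qquad\frac j2\sum_{l>j}\frac{\sqrt{l+1}}{l^2}\le\frac j2\sqrt{1+\frac1j}\,\sum_{l>j}l^{-3/2}\le\sqrt{j+1}.\qquad∎
$$

The three lemmas give the generalization bound.

**Theorem 4.** *Let $\alpha\in(0,1)$. With probability at least $1-\alpha$, all $f\in\mathcal H_{\mathcal K}$ and all $\delta>0$ satisfy*

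$$
\mathcal E_\delta(f)\le\frac32\sqrt{\frac{\tau_{\min}}n}\,\bigg(\frac{3B\kappa}\delta\sqrt{\log(5m)}+1+\sqrt{\frac12\log\frac1\alpha}\bigg). \tag{7}
$$

The bound has order $\sqrt{\log m}$ in the number of kernels and $1/\sqrt n$ in the sample size, as announced in [20]. It has no $\log\log(2/\delta)$ term and does not depend on the initial laws.

*Proof of Theorem 4.* For $k>j\ge8$ and $\boldsymbol\omega\in\Omega^k$, define

$$
\xi_{j,k}(\boldsymbol\omega):=\frac1\sigma D\big(\psi_{j,k}(h_{\omega_1},\dots,h_{\omega_k})\big)-1,\qquad L_k:=\log\frac{(5m)^k}\alpha,\qquad\theta_k:=\sqrt{8L_k}.
$$

Lemma 1 gives $\mathbb Ee^{\theta_k\xi_{j,k}(\boldsymbol\omega)}\le e^{L_k}$ for each $\boldsymbol\omega$. By Fubini's theorem and Markov's inequality,

$$
(\pi m)^k\int e^{\theta_k\xi_{j,k}}\,d\rho^{\otimes k}\le e^{2L_k} \tag{8}
$$

fails with probability at most $(\pi m)^ke^{-L_k}\le\alpha(2/3)^k$. Since $\sum_{j\ge8}\sum_{k>j}(2/3)^k=9(2/3)^9<1$, all the inequalities (8) hold together with probability at least $1-\alpha$. This event involves neither $f$ nor $\delta$. Fix a sample in it.

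It suffices to treat $f\ne0$ and $\beta:=B\kappa/\delta\ge1$. Take $s$ and $q$ from Lemma 2. By Jensen's inequality, Cauchy–Schwarz and (8),

$$
\exp\Big(\theta_k\int\xi_{j,k}\,q^{\otimes k}d\rho^{\otimes k}\Big)\le\Big(\int e^{\theta_k\xi_{j,k}/2}\,q^{\otimes k}d\rho^{\otimes k}\Big)^2\le(\pi m)^k\int e^{\theta_k\xi_{j,k}}d\rho^{\otimes k}\le e^{2L_k}.
$$

Hence

$$
\int\xi_{j,k}\,q^{\otimes k}d\rho^{\otimes k}\le\sqrt{\frac{L_k}2}\le\sqrt{\frac k2\log(5m)}+\sqrt{\frac12\log\frac1\alpha}. \tag{9}
$$

Choose $j=\lceil8\beta^2\rceil$ and put $g(x,y)=\varphi_j\big(yf(x)/(s\kappa)\big)$. Since $s\kappa\sqrt{8/j}\le\delta$,

$$
\mathbf 1\{yf(x)\le0\}\le g(x,y)\le\mathbf 1\{yf(x)<\delta\},
$$

so $\mathcal E_\delta(f)\le D(g)$. At each $z\in\mathcal Z$, apply (5) to $V_l=h_{\omega_l}(z)$, with the $\omega_l$ drawn independently from $q\,d\rho$. By Lemma 2, its left side is $g(z)$. The series converges uniformly in $z$, so we may apply $D$ term by term. Using (9) and (6), we obtain

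$$
D(g)=\sigma\sum_{k>j}c_{j,k}\Big(1+\int\xi_{j,k}\,q^{\otimes k}d\rho^{\otimes k}\Big)\le\sigma\bigg(\sqrt{2(j+1)\log(5m)}+\frac32+\frac32\sqrt{\frac12\log\frac1\alpha}\bigg).
$$

Finally, $2(j+1)\le20\beta^2\le(9\beta/2)^2$, which gives (7). ∎

We now compare (7) with the printed bound (3).

**Corollary 5.** *With probability at least $1-\alpha$, all $f\in\mathcal H_{\mathcal K}$ and all $\delta>0$ satisfy*

$$
\mathcal E_\delta(f)\le\sqrt{\tau_{\min}}\;M_n. \tag{10}
$$

*In particular, (3) holds as printed whenever $\tau_{\min}\le64$.*

*Proof.* Again we may assume $\beta=B\kappa/\delta\ge1$. Put $\Lambda=\log(2(m+1)/\alpha)$. The AM–GM inequality gives $(m+1)^4\ge256m^3/27$. Hence $(5m)^3\le(2m+2)^4$, and $\log(5m/\alpha)\le4\Lambda/3$. By Cauchy–Schwarz,

$$
3\sqrt{\log(5m)}+\sqrt{\tfrac12\log(1/\alpha)}\le\sqrt{\tfrac{19}2\log(5m/\alpha)}\le\sqrt{38\Lambda/3}.
$$

The right side of (7) is therefore at most

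$$
\beta\sigma\big(\tfrac32+\sqrt{57\Lambda/2}\big)\le\beta\sigma\big(2+\sqrt{32\Lambda}\big)=\sqrt{\tau_{\min}}\,M_n .
$$

For $\delta\le1$, the last two terms of (3) are nonnegative, because $\sqrt{\frac12\log(2\pi^2/3)}+\log\log2>0$. This proves the last assertion. ∎

The correction is necessary and has the right order. The proof of the following result is in Appendix A.

**Proposition 6.** *For every integer $T\ge2$, there is an instance with $m=2$, $\delta=1$, $\alpha=1/4$ and a single stationary, irreducible, reversible finite chain such that:*

1. *$T\le\tau_{\min}\le9T$;*
2. *$M_n\le25/\sqrt T$, and the last two terms of (3) sum to at most $6/\sqrt T$;*
3. *with probability at least $1/2$, some $f\in\mathcal H_{\mathcal K}$ has $\mathcal E_1(f)\ge1/2$.*

*Consequently, (3) is false in general. It remains false if the factor $8$ in $8M_n$ is replaced by any function of $\tau_{\min}$ that is $o(\sqrt{\tau_{\min}})$.*

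**Remark 7.** The faulty step in [20] is its Lemma 18, quoted from [21] and used to prove its Lemma 6. For an arbitrary process $(X_i)$ with an independent copy $(X_i')$, it asserts that inserting independent random signs leaves $\mathbb E\sup_g|\sum_i(g(X_i)-g(X_i'))|$ unchanged. But for a single function $g$, with $n=2$ and $X_1=X_2$, the signs halve this expectation.

## Appendix A: Proof of Proposition 6

Let $n=T^2$ and $\mathcal X=\{1,\dots,2n\}$, with every label equal to $+1$. Take $K_1(x,x')=\mathbf 1\{x=x'\}$, $K_2=K_1/2$ and $B=2\sqrt T$. Then $\kappa=1$.

Start the chain from the uniform law. At each step, redraw the state uniformly with probability $1/T$, and otherwise keep it. This is the standard sticky chain, whose two-state version is used in [7] for a lower bound concerning a fixed classifier. It is stationary, irreducible and reversible, with absolute spectral gap $1/T$.

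*Claim 1.* After $t$ steps, the laws from two distinct starting states are at total variation distance $(1-1/T)^t$. Taking $t=T$ and $\varepsilon=1/2$ gives $\tau_{\min}\le9T$. Conversely, $(1-1/T)^t\le\varepsilon$ implies $1-\varepsilon\le t/T$, so $\tau_{\min}\ge T$.

*Claim 2.* Direct substitution gives

$$
M_n=\frac2{\sqrt T}\Big(2+8\sqrt{\tfrac12\log24}\Big)\le\frac{25}{\sqrt T},\qquad\sigma\le\frac3{\sqrt T},\qquad B_n=\sqrt{\frac2T}.
$$

The coefficient of $\sigma$ in (3) is at most $\sqrt{\frac12\log(8\pi^2/3)}<1.3$, and $3.9+\sqrt2<6$.

*Claim 3.* Let $V$ be the set of visited states. Its size is at most one plus the number of redraws, so $\mathbb E|V|\le1+T\le2T$. By Markov's inequality, $|V|\le4T=B^2$ with probability at least $1/2$.

On this event, $f=\mathbf 1_V$ has $K_1$-norm $\sqrt{|V|}\le B$, so $f\in\mathcal H_{\mathcal K}$. It has margin $1$ at every sample point and vanishes off $V$. Since $|V|\le n$,

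$$
\mathcal E_1(f)=1-\frac{|V|}{2n}\ge\frac12 .
$$

For $T=10^6$, the right side of (3) is at most $0.206$. So (3) fails with probability at least $1/2>\alpha$. If $8$ is replaced by a factor that is $o(\sqrt{\tau_{\min}})$, Claims 1 and 2 show that the right side still tends to zero as $T\to\infty$, and Claim 3 again contradicts the bound. ∎
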